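# Local equivalence between zero-one programming and continuous concave programming: a dichotomy for almost separable penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** A concave penalty turns a zero-one program into a continuous problem with the same global minimizers. We ask when the local minimizers can be preserved too. We consider feasible programs built from finitely many constraint types over a finite domain, including equality and the fixing of variables. The penalties are sums of $n$ identical terms up to an error $o(n)$. We prove that some such penalty removes all fractional local minimizers, at some fixed level of the Sherali–Adams hierarchy, if and only if the constraint types have a near-unanimity polymorphism. Otherwise there are fractional wells of depth proportional to $n$. Unless P = NP, these wells occur for every polynomial-time convex relaxation compatible with the copying of variables. For Boolean constraints, each relaxed to its convex hull, we classify the strictly concave separable penalties with a smooth or sharp peak.

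## 1 Introduction

Let $f:\mathbb R^N\to\mathbb R$ be concave and let $\Omega\subseteq[0,1]^N$ be a polytope. We compare the zero-one program

$$\min f(x),\qquad x\in\Omega\cap\{0,1\}^N, \tag{1}$$

with the continuous problem

$$\min f(x)+\frac1\beta\, g(x),\qquad x\in\Omega, \tag{2}$$

where $g$ is concave, vanishes at the zero-one points and is positive elsewhere.

For small $\beta>0$ the two problems have the same global minimizers [9,15,18]. Rinaldi [19] introduced four further penalties and suggested that different penalties might suit different classes of problems.

Many methods applied to (2) are local. The feasibility pump, for instance, can be viewed as a Frank–Wolfe method for a concave penalty [5], and it may stop at a fractional point. We therefore ask for which classes of constraints, and which penalties, the *local* minimizers of (2) are exactly the feasible points of (1). This property does not make (1) easy to optimize. It says that the reformulation creates no new local minimizers.

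Following Schaefer [20], we describe a class by a finite set $\Gamma$ of constraint types, which here always includes equality and the fixing of variables. For feasible instances we prove the following.

- If $\Gamma$ has a near-unanimity polymorphism, an explicit concave penalty on a polynomial-size linear relaxation gives local equivalence. It differs from a separable function by a bounded amount (Theorem 1).
- Otherwise, no penalty within $o(n)$ of a sum of $n$ identical continuous terms gives local equivalence. This holds unconditionally at every fixed Sherali–Adams level. If P ≠ NP, it holds for every tractable convex relaxation compatible with the copying of variables (Theorem 2).
- For Boolean constraints relaxed to their convex hulls, and strictly concave terms with a smooth or sharp peak, only the position and type of the peak matter (Theorem 4). For fixed shape parameters, the penalties of [9,15,18,19] succeed only on classes whose relaxations are already integral. Other penalties succeed on 2-SAT and on covering constraints of bounded length.

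Near-unanimity is known to govern the extension of locally consistent assignments [8,14] and the sublinear testability of assignments [3]. It is also necessary, if P ≠ NP, for constant-factor approximation of the minimum number of violated constraints [4]. We use the extension argument of [8,14] and the reduction from hypergraph vertex cover of [4]. Other related classifications concern the exactness of Sherali–Adams relaxations [22] and the connectivity of solution sets [10]. To our knowledge, the local minimizers of penalty reformulations have not been classified in this way.

Section 2 gives the definitions and a general criterion for the existence of fractional local minimizers. Section 3 proves the dichotomy. Section 4 compares individual penalties in the Boolean case.

## 2 Results on the local equivalence between problems

Let $D$ be a finite set with $|D|\ge2$. The following is assumed throughout.

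**Assumption 1** *The language $\Gamma$ is a finite set of nonempty relations on $D$. It contains equality and every one-element unary relation.*

An *instance* $I$ consists of a set $V$ of $n$ variables and of constraints $(v_1,\dots,v_k)\in R$ with $R\in\Gamma$. It is *feasible* if it has a solution. Let $\Delta$ be the simplex of probability vectors on $D$. We identify an assignment with a zero-one point $x=(x_v)_{v\in V}$ of $\Delta^V$.

A *relaxation scheme* assigns to each instance a compact convex set $\Omega(I)\subseteq\Delta^V$ whose zero-one points are the solutions. We require it to be compatible with copying: adding a new variable $v'$ and the constraint $v'=v$ changes $\Omega(I)$ into $\{(x,x_v):x\in\Omega(I)\}$. The scheme is *tractable* if the minimum over $\Omega(I)$ of a linear function with integer coefficients can be computed in polynomial time within additive error 1.

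The main example is the Sherali–Adams scheme $\Omega_\ell$, where $\ell$ is at least the largest arity in $\Gamma$. A *family of level $\ell$* consists of distributions $\mu_S$ on $D^S$, for $|S|\le\ell$, with consistent marginals. Each $\mu_S$ must be supported on assignments satisfying the constraints inside $S$. The polytope $\Omega_\ell(I)$ is the set of the resulting vectors $(\mu_{\{v\}})_{v\in V}$.

A *penalty term* is a continuous function $\varphi:\Delta\to[0,\infty)$ vanishing exactly at the vertices. We write

$$\Phi(x)=\sum_{v\in V}\varphi(x_v).$$

A *penalty* is a sequence of continuous functions $g_n:\Delta^n\to[0,\infty)$ vanishing exactly at the zero-one points. It is *almost separable* if $\max|g_n-\Phi|=o(n)$ for some penalty term $\varphi$.

A penalty is *locally exact* for $\Gamma$ and $\Omega$ if the following holds for every feasible instance and every concave $f$ that is finite on the whole space. For all sufficiently small $\beta>0$, the local minimizers of $f+g_n/\beta$ on $\Omega(I)$ are exactly the solutions. The global minimizers of (1) and (2) then coincide as well.

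A *well of depth $\delta>0$* is a nonempty compact set $U\subseteq\Omega(I)$ that contains no solution and satisfies

$$\min_{\partial U}\Phi\ \ge\ \min_U\Phi+\delta ,$$

where $\partial U$ is the boundary relative to $\Omega(I)$. Suppose that $g$ is continuous and $|g-\Phi|<\delta/2$. Then a minimizer of $g$ on $U$ lies outside $\partial U$, so it is a fractional local minimizer on $\Omega(I)$.

We say that $\varphi$ has *deep wells* if, for some $\gamma>0$, there are arbitrarily large feasible instances with a well of depth $\gamma n$. Taking $f=0$ shows that no penalty within $o(n)$ of $\Phi$ is then locally exact.

**Lemma 1** *Let $I$ be feasible and let $U\subseteq\Omega(I)$ be nonempty, compact and free of solutions. Let $h(x)=\sum_v w_v\varphi(x_v)$ with nonnegative integers $w_v$. If $\delta=\min_{\partial U}h-\min_Uh>0$, then $\varphi$ has deep wells.*

*Proof* Let $I$ have $n_0$ variables. Add $Kw_v$ copies of each variable $v$, so that $n=n_0+K\sum_vw_v$. The new instance is feasible, and on its relaxation

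$$0\le\Phi-Kh\le n_0\max\varphi .$$

For large $K$, the set $U$ therefore becomes a well of depth $K\delta-n_0\max\varphi$, which grows linearly with $n$. □

The next condition is an integrality gap. It makes no reference to a penalty.

**Assumption 2** *For every $\epsilon>0$ there are a feasible instance $I$, a nonempty set $V_0\subseteq V$ and a value $a\in D$ such that*

*(i) some $x^\circ\in\Omega(I)$ satisfies $\sum_{v\in V_0}(1-x^\circ_v(a))\le\epsilon|V_0|$;*

*(ii) every solution differs from $a$ on at least $|V_0|/4$ variables of $V_0$.*

**Proposition 1** *If Assumption 2 holds, then every penalty term, concave or not, has deep wells.*

*Proof* Define

$$2\lambda=\min\{\varphi(p): p(c)=\tfrac12\text{ for some }c\}>0,\qquad \omega(s)=\max\{\varphi(p):\max_cp(c)\ge1-s\}.$$

By continuity we can choose $\epsilon\le1/4$ with $\omega(\sqrt\epsilon)+\lambda\sqrt\epsilon<\lambda/4$. Take $I,V_0,a,x^\circ$ from Assumption 2. For $W\subseteq V_0$ put

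$$U_W=\{x\in\Omega(I):x_v(a)\ge\tfrac12\ \ \forall v\in W\},\qquad m(W)=\min_{x\in U_W}\sum_{v\in W}\varphi(x_v).$$

Among the sets with $U_W\neq\emptyset$, choose $W$ minimizing

$$m(W)+\lambda|V_0\setminus W|. \tag{3}$$

Let $W_0=\{v\in V_0:x^\circ_v(a)\ge1-\sqrt\epsilon\}$. By (i), $|V_0\setminus W_0|\le\sqrt\epsilon\,|V_0|$. Also $x^\circ\in U_{W_0}$, so the value of (3) at $W_0$ is less than $\lambda|V_0|/4$. Hence $|V_0\setminus W|<|V_0|/4$, and by (ii) the set $U_W$ contains no solution.

If $x\in\partial U_W$, then $x_u(a)=1/2$ for some $u\in W$. The choice of $W$ gives $m(W\setminus\{u\})\ge m(W)-\lambda$. Therefore

$$\sum_{v\in W}\varphi(x_v)\ \ge\ m(W\setminus\{u\})+2\lambda\ \ge\ m(W)+\lambda .$$

Now apply Lemma 1 to $U_W$, with $w$ the indicator vector of $W$. □

## 3 A dichotomy for finite domains

An operation $\nu:D^{k+1}\to D$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under applying $\nu$ coordinatewise. For $k\ge2$, it is a *near-unanimity* operation if it returns $a$ whenever at least $k$ of its arguments equal $a$.

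Suppose first that $\Gamma$ has such a polymorphism $\nu$. By adding dummy arguments, we may assume that $k$ is at least the largest arity in $\Gamma$. The next lemma adapts the argument of [8,14].

**Lemma 2** *Let $(\mu_S)$ be a family of level $k+1$ and let $W\subseteq V$. Suppose that $\xi:W\to D$ satisfies $\mu_S(\xi_S)>0$ for all $S\subseteq W$ with $|S|\le k$. Then $\xi$ extends to a solution.*

*Proof* Let $R_S$ be the closure of the support of $\mu_S$ under $\nu$. Its elements satisfy the constraints inside $S$, and $R_T$ projects onto $R_S$ whenever $S\subseteq T$.

Call a partial assignment admissible if its restriction to every set $S$ of at most $k$ assigned variables lies in $R_S$. The given $\xi$ is admissible, and an admissible assignment of all variables is a solution. It suffices to extend an admissible $\xi$ to one more variable $v$.

We show by induction on $|T|$ that for every $T\subseteq W$ there is $c\in D$ with

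$$(\xi_S,c)\in R_{S\cup\{v\}}\qquad\text{for all }S\subseteq T,\ |S|\le k-1. \tag{4}$$

If $|T|\le k$, lift $\xi_T\in R_T$ to $R_{T\cup\{v\}}$.

Otherwise choose distinct $u_1,\dots,u_{k+1}\in T$. Let $c_i$ satisfy (4) for $T\setminus\{u_i\}$, and set $c=\nu(c_1,\dots,c_{k+1})$. Given $S$ as in (4), lift each $(\xi_{S\setminus\{u_i\}},c_i)$ to a tuple of $R_{S\cup\{v\}}$. At each variable of $S$, at most one of these $k+1$ tuples differs from $\xi$. Applying $\nu$ to them gives $(\xi_S,c)$, as required. □

Put

$$\eta=\frac1{k|D|},\qquad d_v(x)=1-\max_cx_v(c),\qquad \varphi(x_v)=\min\{\eta,d_v(x)\}.$$

**Formulation 1**

$$\min_{x\in\Omega_{k+1}(I)} f(x)+\frac1\beta\, g_n(x),\qquad g_n(x)=\min_{u\in V}\Big\{\eta\, d_u(x)+\sum_{v\ne u}\varphi(x_v)\Big\}. \tag{5}$$

The function $g_n$ is concave and piecewise linear, and $g_n\ge\eta\sum_vd_v$. Moreover,

$$g_n=\Phi-\max_u\psi(d_u),\qquad \psi(d)=\min\{\eta,d\}-\eta d\in[0,\eta].$$

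Thus $(g_n)$ is an almost separable concave penalty.

**Theorem 1** *Let $\Gamma$ have a near-unanimity polymorphism, with $k$ and $\eta$ as above, and let $I$ be an instance.*

*(a) If $f$ has Lipschitz constant $L>0$ in the $\ell_1$ norm and $\beta<\eta^2/(2n|D|L)$, then the local minimizers of (5) are exactly the solutions.*

*(b) Every point of $\Omega_{k+1}(I)$ is joined to a solution by a segment along which $\Phi$ does not increase.*

*(c) From any point of $\Omega_{k+1}(I)$, repeatedly minimizing the linearization (6) of $g_n$ yields a solution after at most $n$ linear programs.*

*Proof* Let $x\in\Omega_{k+1}(I)$ be fractional. Let $u$ attain the minimum defining $g_n(x)$. Then $u$ maximizes $\psi(d_u)$, so $d_u>0$. Put $W=\{u\}\cup\{v:d_v\le\eta\}$, and for $v\in W$ let $\xi_v$ be a value of largest mass in $x_v$.

Take a family $(\mu_S)$ with marginals $x$. For $S\subseteq W$ with $|S|\le k$,

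$$\mu_S(\xi_S)\ \ge\ 1-\sum_{v\in S}d_v\ \ge\ \min\Big\{\frac1{|D|}-(k-1)\eta,\ 1-k\eta\Big\}>0 .$$

By Lemma 2, some solution $z$ extends $\xi$. The affine function

$$\Lambda(y)=\eta\,(1-y_u(\xi_u))+\sum_{v\in W\setminus\{u\}}(1-y_v(\xi_v))+\eta\,|V\setminus W| \tag{6}$$

satisfies $\Lambda\ge g_n$ and $\Lambda(x)=g_n(x)$. Set

$$G=\Lambda(x)-\Lambda(z)=\eta d_u+\sum_{v\in W\setminus\{u\}}d_v .$$

(a) If $W=V$, then $\|z-x\|_1=2\sum_vd_v\le2G/\eta$. If instead some $v$ lies outside $W$, then

$$d_u\ge\psi(d_u)\ge\psi(d_v)=\eta(1-d_v)\ge\eta/|D|,$$

so $G\ge\eta^2/|D|$, while $\|z-x\|_1\le2n$. In both cases

$$G\ge\frac{\eta^2}{2n|D|}\,\|z-x\|_1 .$$

Moving from $x$ to $x+\theta(z-x)$, with $0<\theta\le1$, changes the objective by at most $\theta(L\|z-x\|_1-G/\beta)<0$. Hence $x$ is not a local minimizer.

Near any solution $z$ we have $g_n(y)\ge\frac\eta2\|y-z\|_1$. Since $\eta/(2\beta)>L$, every solution is a strict local minimizer.

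(b) Along the segment from $x$ to $z$, the quantity $d_v$ does not increase for $v\in W$. For $v\notin W$, the term $\varphi$ is concave along the segment and starts at its maximum value $\eta$, so it does not increase either.

(c) The point $z$ minimizes $\Lambda$ on all of $\Delta^V$. Thus every minimizer of $\Lambda$ on $\Omega_{k+1}(I)$ is integral on $W$. The set $W$ contains all variables that were already integral, and also the fractional variable $u$. □

For the converse we recall some known results. A relation is *definable* if it is the projection of the solution set of an instance onto some of its variables. A definable relation can be used as a constraint by inserting its defining instance with new auxiliary variables.

**Proposition 2** *If $\Gamma$ has no near-unanimity polymorphism, then at least one of the following holds.*

*(A) There are $a\ne b$ such that, for every $N$, some definable $R\subseteq D^N$ satisfies $R\cap\{a,b\}^N=\{a,b\}^N\setminus\{(a,\dots,a)\}$.*

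*(B) There are $B\subseteq D$, a nontrivial finite abelian group $\mathbb G$ and a surjection $\pi:B\to\mathbb G$ such that every nonempty relation $\{c\in B^N:\sum_in_i\pi(c_i)=c_0\}$, with $n_i\in\mathbb Z$ and $c_0\in\mathbb G$, is definable.*

The sources are as follows. The algebra of polymorphisms of $\Gamma$ is idempotent, and its nonempty subpowers are definable. If its variety admits the unary or the affine type, then a nontrivial quotient of a subalgebra is a set or a reduct of a module [21,23]. This gives (B).

Otherwise (A) holds; see [4, Sect. 3.5]. Indeed, in this case a cube term would yield a near-unanimity term [2]. Without a cube term, there are sets $\emptyset\ne C\subsetneq B$ such that $B^N\setminus(B\setminus C)^N$ is a subpower for every $N$ [17]. One takes $b\in C$ and $a\in B\setminus C$.

**Proposition 3** *For every sufficiently small $\delta>0$, the following are NP-hard.*

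*(a) [6] For fixed $N\ge3$: distinguishing $N$-uniform hypergraphs that have a vertex cover of relative size at most $1/(N-1)+\delta$ from those in which every cover has relative size at least $1-\delta$.*

*(b) [11] For a fixed nontrivial finite abelian group $\mathbb G$ and systems of three-variable linear equations over $\mathbb G$: distinguishing systems in which a fraction $1-\delta$ of the equations can be satisfied from those in which at most a fraction $1/|\mathbb G|+\delta$ can.*

The unconditional part of the converse uses pairwise independence, in the manner of [1,16], and the deletion method of [7]. We prove the version that we need.

**Lemma 3** *Let $3\le N\le r$. Let $\sigma$ be a permutation-invariant, pairwise independent distribution on $\{0,1\}^N$ with marginals $t\in(0,1)$. There are an $N$-uniform hypergraph on some number $M$ of vertices, and consistent distributions $\mu_S$ on $\{0,1\}^S$ for the vertex sets with $|S|\le r$, such that*

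*(i) every set of at least $M/2$ vertices contains an edge;*

*(ii) every vertex has marginal $t$, and for every edge $e$ the support of $\mu_e$ is contained in that of $\sigma$.*

*Proof* Choose $2^{N+2}M$ edges independently and uniformly, with $M$ large. A fixed set of $\lceil M/2\rceil$ vertices contains $(4+o(1))M$ edges on average. By Chernoff's bound, it contains at most $M$ edges with probability less than $e^{-M}$. There are at most $2^M$ such sets, so with probability tending to one each contains more than $M$ edges.

The expected number of cycles of the incidence graph that pass through at most $2r$ edges is bounded independently of $M$. Deleting one edge from each such cycle, we obtain a hypergraph satisfying (i) in which any $2r$ or fewer edges have an acyclic incidence graph.

Let $\mathbb E$ denote expectation over independent bits $y_v$ of mean $t$. Let $\rho_e(y_e)$ be the density of $\sigma$ with respect to these bits. By pairwise independence, $\rho_e-1$ has conditional mean zero given any two or fewer bits of $e$. Define the linear functional

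$$\mathcal L(h)=\sum_{|F|\le r}\mathbb E\Big[h\prod_{e\in F}(\rho_e-1)\Big], \tag{7}$$

where $F$ ranges over sets of edges.

Fix $S$ with $|S|\le r$. Call $F$ *closed* if each of its edges has at least three vertices that lie in $S$ or in another edge of $F$. If $h$ depends only on $y_S$, every term of (7) whose $F$ is not closed vanishes.

Let $F$ be closed, with $1\le|F|\le2r$. In its incidence forest, delete the vertices that are outside $S$ and belong to only one edge. Every edge node keeps degree at least three, and all leaves lie in $S$. Counting leaves gives $|F|\le|S|-2$.

A union of two closed sets is closed. It follows that the closed sets of size at most $r$ have a largest member $F_S$, which contains all the others. Therefore

$$\mathcal L(h)=\mathbb E\Big[h\prod_{e\in F_S}\rho_e\Big]\qquad\text{whenever }h=h(y_S).$$

So $\mathcal L$ defines a nonnegative measure $\mu_S$. These measures are consistent because they come from a single functional. For $|S|\le2$ we have $F_S=\emptyset$, which gives total mass one and marginals $t$. For an edge $S=e$ we have $e\in F_S$, which gives the claim on the support. □

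**Theorem 2** *Suppose that $\Gamma$ has no near-unanimity polymorphism, and that either*

*(a) $\Omega=\Omega_\ell$ for a fixed $\ell$, or*

*(b) $\Omega$ is a tractable relaxation scheme and* P ≠ NP.

*Then every penalty term has deep wells. In particular, no almost separable penalty is locally exact.*

*Proof* By Proposition 1, it suffices to verify Assumption 2. Fix $\epsilon>0$.

(a) In case (A) of Proposition 2, put $q=2$. In case (B), choose $a,b$ with $\pi(a)=0\ne\pi(b)$, let $q$ be the order of $\pi(b)$, and use the equation $\sum_i\pi(c_i)=\pi(b)$. In both cases, for every $N$ there is a definable $R\subseteq D^{N+1}$ with two properties:

- it omits $(a,\dots,a)$;
- it contains every tuple over $\{a,b\}$ whose number of $b$'s is congruent to 1 modulo $q$.

Take $N>1+2q$ with $(1+2q)/N\le\epsilon$. Let $J$ equal $1+2q$ with probability $\theta$, and 1 otherwise. Let $\sigma$ be the law of a uniformly random vector of $\{0,1\}^N$ with $J$ ones. Its marginals are $t=(1+2q\theta)/N\le\epsilon$. It is pairwise independent exactly when $\operatorname{Var}J=Nt(1-t)$, that is, when

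$$4q^2\theta(1-\theta)=(1+2q\theta)\Big(1-\frac{1+2q\theta}{N}\Big).$$

The left side is smaller at $\theta=0$. It is larger at $\theta=1/2$, because $q^2>1+q$. Hence a suitable $\theta$ exists.

Apply Lemma 3 with $r=\ell N$. Build an instance with one variable for each vertex and $M$ further variables $s_1=\dots=s_M$. For each edge $\{v_1,\dots,v_N\}$, impose

$$(s_1,v_1,\dots,v_N)\in R$$

through the definition of $R$. Let $V_0$ consist of the vertices and the $s_i$, so that $|V_0|=2M$.

The instance is feasible: give the $s_i$ the value $b$ and all vertices the value $a$. In any solution, either all $s_i$ differ from $a$, or the vertices of value $a$ contain no edge. In both cases at least $M/2$ variables of $V_0$ differ from $a$. This proves (ii) of Assumption 2.

For (i), set every $s_i$ to $a$, and read the bits 0 and 1 of Lemma 3 as $a$ and $b$. For each edge $e$ and each pattern in the support of $\sigma$, fix values of the auxiliary variables of $e$ that satisfy its defining instance. Every variable is now a function of at most $N$ bits.

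The distributions of Lemma 3 therefore induce consistent distributions on all sets of at most $\ell$ variables. The equalities among the $s_i$ hold trivially. Every other constraint depends only on the bits of one edge, so it holds with probability one. We obtain a point $x^\circ\in\Omega_\ell(I)$ with

$$\sum_{v\in V_0}(1-x^\circ_v(a))=Mt\le\epsilon|V_0| .$$

(b) We reduce from Proposition 3.

In case (A), impose the relation $R$ on every edge of an $N$-uniform hypergraph, and let $V_0$ be its vertex set. Any vertex cover gives a solution, with value $b$ on the cover and $a$ elsewhere. Conversely, in any solution the vertices that differ from $a$ form a cover.

In case (B), choose $a$ with $\pi(a)=0$. Pull each equation back through $\pi$, and add a term $\pi(s)$ with a new slack variable $s$. Let $V_0$ be the set of slack variables. A slack variable can take the value $a$ exactly when the original equation holds.

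Both constructions give feasible instances. With $N$ large and $\delta$ small, it is NP-hard to distinguish two situations:

- some solution differs from $a$ on at most $\epsilon|V_0|/2$ variables of $V_0$;
- condition (ii) of Assumption 2 holds.

If no instance of the second kind satisfied (i), then minimizing a fixed large multiple of $\sum_{v\in V_0}(1-x_v(a))$ over $\Omega(I)$ would distinguish them in polynomial time. □

Combining the two theorems gives the dichotomy.

**Theorem 3** *Under Assumption 1, the following are equivalent.*

*(a) $\Gamma$ has a near-unanimity polymorphism.*

*(b) For some $\ell$, some almost separable concave penalty is locally exact for $\Gamma$ and $\Omega_\ell$.*

*(c) For some $\ell$ and some penalty term, no feasible instance has a well in $\Omega_\ell(I)$.*

*Proof* A finite concave function is Lipschitz on compact sets, so Theorem 1(a) shows that (a) implies (b). By Theorem 1(b), a minimizer of $\Phi$ in a well $U$ would be joined to a solution by a nonincreasing segment. That segment would cross $\partial U$, which is impossible. Hence (a) implies (c). Theorem 2(a) gives both converses. □

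## 4 Penalty functions for Boolean constraints

Let $D=\{0,1\}$ and identify $\Delta$ with $[0,1]$. In this section $\Omega(I)$ is obtained by replacing each constraint relation with its convex hull, and the penalty is $\Phi$ itself.

**Assumption 3** *The term $\varphi$ is strictly concave, with maximizer $\tau$. Its peak is either smooth, meaning $\varphi'(\tau)=0$, or sharp, meaning $\varphi'_-(\tau)>0>\varphi'_+(\tau)$.*

A *prime clause* of a relation $R$ is a minimal disjunction of literals, on distinct coordinates, that holds throughout $R$. It has *type* $(p,q)$ if it has $p$ positive and $q$ negative literals. We use three elementary facts.

- The relation $R$ is the conjunction of its prime clauses.
- Each literal of a prime clause has a *witness* in $R$, which satisfies that literal and no other literal of the clause.
- On the convex hull of $R$, the values $x_i$ or $1-x_i$ of the literals of a prime clause sum to at least 1.

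For $x\in[0,1]^V$ and $z\in\{0,1\}^V$, define $x^z_v$ to be 0 if $x_v<\tau$, to be 1 if $x_v>\tau$, and to be $z_v$ if $x_v=\tau$. This combines the roundings of [12,13].

**Lemma 4** *Suppose that all prime clauses of $\Gamma$ satisfy $p\tau+q(1-\tau)\le1$, and let $x\in\Omega(I)$. If $x^z$ violates a prime clause of a constraint, then $z$ violates it too, and its type satisfies $p\tau+q(1-\tau)=1$.*

*Proof* At $x$, each positive literal of the clause has value at most $\tau$, and each negative literal has value at most $1-\tau$. Their sum is at least 1, so equality holds throughout. Thus all variables of the clause equal $\tau$, and $x^z$ agrees with $z$ on them. □

**Theorem 4** *Under Assumptions 1 and 3, $\Phi$ is locally exact if and only if one of the following holds.*

*(i) Every relation of $\Gamma$ is a conjunction of conditions $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i=1-x_j$.*

*(ii) Every prime clause of type $(p,q)\ne(1,1)$ satisfies*

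$$p\tau+q(1-\tau)<1,$$

*where equality is also allowed if the peak is sharp.*

*Proof* (Sufficiency). The objective $f+\Phi/\beta$ is strictly concave, so its local minimizers are vertices. Solutions are local minimizers for small $\beta$, because $f$ is Lipschitz and $\varphi(t)\ge2\varphi(\frac12)\min\{t,1-t\}$. There are finitely many vertices. It therefore suffices to find, at each fractional vertex $x$, a feasible direction in which $\Phi$ has negative derivative.

Under (i), the relaxation of a feasible instance is a product of points and segments with integral endpoints. It has no fractional vertex.

Under (ii) with a sharp peak, let $z$ be a solution. By Lemma 4, $x^z$ is a solution. Each fractional coordinate contributes a negative derivative in the direction $x^z-x$.

Under (ii) with a smooth peak, the constant vectors $\mathbf 0$ and $\mathbf 1$ satisfy all clauses of type $(1,1)$. By Lemma 4, $x^{\mathbf 0}$ and $x^{\mathbf 1}$ are solutions. If all fractional coordinates equalled $\tau$, then $x=(1-\tau)x^{\mathbf 0}+\tau x^{\mathbf 1}$ would not be a vertex. So one of them differs from $\tau$, and the derivative in the direction $x^{\mathbf 0}-x$ is negative.

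(Necessity). Suppose that (i) and (ii) both fail. The statement is invariant under exchanging 0 with 1 and $\tau$ with $1-\tau$. Each of the following two configurations excludes local exactness.

(W) *A feasible instance has no solution with $s=1$ and $y=0$, but its relaxation has a point with $s=1$ and $y<\tau$.* Here Lemma 1 applies to $U=\{x\in\Omega(I):s\ge\tau,\ y\le\tau\}$ and $h=\varphi(s)+\varphi(y)$. The variable $s$ may simply be fixed to 1.

(V) *The peak is smooth, and a feasible instance has a fractional vertex $x$ with all coordinates in $\{0,\tau,1\}$.* Here take a linear $f$ uniquely minimized at $x$. The derivative of $\Phi$ at $x$ is nonnegative in every feasible direction. Hence $f+\Phi/\beta$ has positive derivative towards every other vertex. By concavity, $x$ is a local minimizer for every $\beta$.

Call a prime clause *long positive* if it has type $(p,0)$ with $p\ge2$. Define *long negative* symmetrically.

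If $\Gamma$ has clauses of both kinds, variables can be complemented. Take witnesses $r^1,r^2$ of two literals of the positive clause. Place a variable $u$ in the coordinates where $(r^1_i,r^2_i)=(1,0)$, a variable $w$ where it is $(0,1)$, and the common constants elsewhere. This constraint allows $(u,w)=(1,0)$ and $(0,1)$, and its relaxation implies $u+w\ge1$. The same construction with the negative clause gives $u+w\le1$. Together they impose exactly $w=1-u$, also in the relaxation.

There are three cases.

(1) *Some prime clause has length at least three, and either it has literals of both signs or $\Gamma$ has long clauses of both kinds.*

By symmetry or complementation, we may assume that three of its literals are two positive ones and a negative one. Fix its other literals to false. Place $u'$ in the two positive coordinates, $u$ in the negative one, and new variables outside the clause.

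Every solution of this constraint satisfies $u\le u'$. On the three coordinates, the witnesses are $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$. So $u=u'=0$ is feasible, and the relaxation allows $u'=u/2$ for every $u\in[0,1]$.

Chain such constraints along $u_0,\dots,u_j$, where $2^{-j}<\tau$. Then (W) holds with $s=u_0$ and $y=u_j$.

(2) *Case (1) does not apply, and $\Gamma$ has long clauses of both kinds.*

All prime clauses have length at most two. Since (i) fails, some relation $R$ has a prime clause of length two and a tuple $z$ satisfying both its literals. Otherwise each such clause could be replaced by the equation saying that exactly one literal holds.

Let $r^1,r^2$ be the witnesses of this clause, and impose $w=1-u$. In each coordinate where $r^1_i\ne r^2_i$, place $u$ if $z_i=1$ and $w$ if $z_i=0$. Place new variables in the other coordinates.

The tuple $z$ gives a solution. The clause inequality reads $2u\ge1$. The point $(r^1+r^2)/2$ gives a vertex with $u=w=1/2$ and all other variables integral.

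If $\tau>1/2$, then (W) holds with $y=u$. If $\tau<1/2$, its symmetric form holds with $w$. If $\tau=1/2$, the failure of (ii) forces the peak to be smooth, and (V) holds.

(3) *Neither of the previous cases applies.*

By symmetry, assume that there is no long negative clause. All prime clauses then have type $(p,0)$, $(0,1)$ or $(1,1)$, so every relation is closed under coordinatewise maximum.

Take a longest positive prime clause in $\Gamma$, belonging to a relation $R$, with witnesses $r^1,\dots,r^p$. Since (ii) fails, either $p\tau>1$, or $p\tau=1$ and the peak is smooth.

If $p\tau>1$, place $y$ in all coordinates of the clause and new variables elsewhere. The maximum of the witnesses gives a solution, and their average gives $y=1/p<\tau$. No solution has $y=0$, so (W) holds.

If $p\tau=1$, let $x$ be the average of the witnesses and put $T=\{i:x_i=\tau\}$. The set $T$ contains the coordinates of the clause. By Lemma 4, the tuples $x^{r^1},\dots,x^{r^p}$ lie in $R$. They agree outside $T$, while on $T$ their average is $\tau$ and their maximum is 1. Place $y$ in all coordinates of $T$ and the common constants elsewhere. The relaxation is then $\tau\le y\le1$, so (V) holds. □

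After subtraction of a constant, the terms of [9,15,18] and the four terms of [19] satisfy Assumption 3 with a smooth peak at $1/2$. This is true for each fixed choice of their shape parameters. The next corollary therefore applies to all of them.

**Corollary 1** *Let $\varphi$ satisfy Assumption 3 with a smooth peak at $1/2$. Then $\Phi$ is locally exact for $\Gamma$ if and only if $\Omega(I)$ is an integral polytope for every feasible instance.*

*Proof* Integrality is sufficient by the first paragraph of the preceding proof. Conversely, condition (i) gives integrality. Condition (ii) now allows only unit clauses and implications. In that case, rounding $x\in\Omega(I)$ at a uniformly random threshold gives a random solution with mean $x$. □

**Corollary 2** *Some term satisfying Assumption 3 is locally exact for $\Gamma$ if and only if one of the following holds:*

*(a) all prime clauses have length at most two;*

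*(b) all prime clauses have type $(p,0)$, $(0,1)$ or $(1,1)$;*

*(c) all prime clauses have type $(0,q)$, $(1,0)$ or $(1,1)$.*

*Proof* In case (a), use

$$\varphi(t)=\min\{t,1-t\}+t(1-t), \tag{8}$$

which has a sharp peak at $1/2$. In case (b), let $p\ge2$ bound the clause lengths and use $\varphi(t)=t^{1/p}-t$. Its peak is at $p^{-p/(p-1)}<1/p$. Case (c) is symmetric. Every other language falls under case (1) of the proof of Theorem 4. □

**Remark** Almost separability cannot be dropped from Theorem 2. Let $\Gamma$ consist of equality, the constants and the Horn clause $x\wedge y\to z$. This language has no near-unanimity polymorphism. Nevertheless, the weighted penalty $\sum_j\theta^j\varphi(x_j)$, with $\varphi$ as in (8), is locally exact on $\Omega_4$ if $\theta=\theta_n$ is small enough.

To see this, let $x_j$ be the first fractional coordinate of a vertex $x$, and let $c$ be a nearest integer to it. Condition a family of level 4 on the $j$th variable being $c$, and round the resulting marginals down. This gives a solution $z$ with $z_i=x_i$ for $i<j$ and $z_j=c$. The derivative of the penalty towards $z$ is at most $\theta^j(2n\theta-|c-x_j|)$. For each $n$ only finitely many vertices occur, so a single $\theta_n$ makes all these derivatives negative. Local exactness follows as in Theorem 4.

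For $|D|\ge3$, we do not know whether the bounded nonseparable correction in (5) can always be avoided.

## References

1. Benabbas, S., Georgiou, K., Magen, A., Tulsiani, M.: SDP gaps from pairwise independence. Theory Comput. **8**, 269–289 (2012)
2. Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Varieties with few subalgebras of powers. Trans. Am. Math. Soc. **362**, 1445–1473 (2010)
3. Chen, H., Valeriote, M., Yoshida, Y.: Constant-query testability of assignments to constraint satisfaction problems. SIAM J. Comput. **48**, 1022–1045 (2019)
4. Dalmau, V., Krokhin, A., Manokaran, R.: Towards a characterization of constant-factor approximable finite-valued CSPs. J. Comput. Syst. Sci. **97**, 14–27 (2018). arXiv:1610.01019
5. De Santis, M., Lucidi, S., Rinaldi, F.: A new class of functions for measuring solution integrality in the feasibility pump approach. SIAM J. Optim. **23**, 1575–1606 (2013)
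6. Dinur, I., Guruswami, V., Khot, S., Regev, O.: A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. **34**, 1129–1146 (2005)
7. Erdős, P., Hajnal, A.: On chromatic number of graphs and set-systems. Acta Math. Acad. Sci. Hung. **17**, 61–99 (1966)
8. Feder, T., Vardi, M.Y.: The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. SIAM J. Comput. **28**, 57–104 (1998)
9. Giannessi, F., Niccolucci, F.: Connections between nonlinear and integer programming problems. Symp. Math. **19**, 161–176 (1976)
10. Gopalan, P., Kolaitis, P.G., Maneva, E., Papadimitriou, C.H.: The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J. Comput. **38**, 2330–2355 (2009)
11. Håstad, J.: Some optimal inapproximability results. J. ACM **48**, 798–859 (2001)
12. Hochbaum, D.S.: Approximation algorithms for the set covering and vertex cover problems. SIAM J. Comput. **11**, 555–556 (1982)
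13. Hochbaum, D.S., Megiddo, N., Naor, J., Tamir, A.: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. Math. Program. **62**, 69–83 (1993)
14. Jeavons, P., Cohen, D., Cooper, M.C.: Constraints, consistency and closure. Artif. Intell. **101**, 251–265 (1998)
15. Kalantari, B., Rosen, J.B.: Penalty formulation for zero-one nonlinear programming. Discrete Appl. Math. **16**, 179–182 (1987)
16. Kothari, P.K., Mori, R., O'Donnell, R., Witmer, D.: Sum of squares lower bounds for refuting any CSP. In: Proc. 49th STOC, pp. 132–145 (2017)
17. Marković, P., Maróti, M., McKenzie, R.: Finitely related clones and algebras with cube terms. Order **29**, 345–359 (2012)
18. Raghavachari, M.: On connections between zero-one integer programming and concave programming under linear constraints. Oper. Res. **17**, 680–684 (1969)
19. Rinaldi, F.: New results on the equivalence between zero-one programming and continuous concave programming. Optim. Lett. **3**, 377–386 (2009)
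20. Schaefer, T.J.: The complexity of satisfiability problems. In: Proc. 10th STOC, pp. 216–226 (1978)
21. Szendrei, Á.: A survey on strictly simple algebras and minimal varieties. In: Universal Algebra and Quasigroup Theory, pp. 209–239. Heldermann, Berlin (1992)
22. Thapper, J., Živný, S.: The power of Sherali–Adams relaxations for general-valued CSPs. SIAM J. Comput. **46**, 1241–1279 (2017)
23. Valeriote, M.: A subalgebra intersection property for congruence distributive varieties. Can. J. Math. **61**, 451–464 (2009)
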